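\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathbf{G}}
\newcommand{\sizeG}{\llbracket\mathbf{G}\rrbracket}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\ikd}{\mathbf{k}}
\newcommand{\aikd}{\boldsymbol{\kappa}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\lin}[1]{\overrightarrow{#1}}

\title{Tropical conditioning by a single coupling}
\author{Claude}
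\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short proof of the theorem of Matveev and Portegies that
  conditioning of tropical diagrams of probability spaces is Lipschitz
  continuous for the asymptotic entropy distance. The proof sorts one
  sequence of independent samples in two ways and applies the chain
  rule for entropy.
\end{abstract}

\maketitle

\section{Introduction}

Tropical probability theory was introduced by Matveev and Portegies in
\cite{MP18,MP19a}. It equips commutative diagrams of finite
probability spaces with an entropy distance and studies the asymptotic
cone of this space, whose points are called tropical diagrams. In
\cite{MP19b} they defined the conditioning of a tropical diagram on
one of its spaces. They proved that this operation is Lipschitz with
constant $2\sizeG+1$, where $\sizeG$ is the number of spaces in the
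diagram. The result enters their work on the entropic
cone~\cite{MP20}.

Their proof, the only earlier one we know of, rests on the Slicing
Lemma of~\cite{MP18}. Together with an estimate involving empirical
distributions and Sanov's theorem, that lemma bounds the distance from
a diagram to its own conditioning. Two conditioned diagrams are then
compared through a chain of three intermediate tropical diagrams.

In this article we couple the two conditioned diagrams directly. The
coupling is estimated using only the basic inequalities for Shannon
entropy and the variance of a binomial distribution. The argument
applies to every indexing category and every choice of the
conditioning space, and it gives the slightly better constant
$2\sizeG-2$.

In terms of random variables, the construction is as follows. Suppose
$\sX$ is to be conditioned on $\sU$, and $\sY$ on $\sV$, all four
being jointly distributed. Draw independent samples of the quadruple.
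Sorting the samples by the value of $\sU$ produces the conditioned
copies of $\sX$, and sorting the \emph{same} samples by the value of
$\sV$ produces the conditioned copies of $\sY$. One arrangement can be
converted into the other, up to a negligible remainder, using
$H(\sV|\sU)+H(\sU|\sV)$ units of information per sample.

Splitting an independent sequence by labels is a classical device. It
is a simple case of Doob's optional skipping~\cite{Doo36,SYY02}, and it
is familiar from multiplexing over channels with state~\cite{GV97} and
from the reward-stack model of bandits \cite[Section~4.6]{LS20}.
Matching equal labels and paying for the few unmatched ones is also
the idea of \cite[Lemma~3.3]{MP19b}. Our contribution is to apply two
splittings to one sequence and to use the result as the coupling. The
definition of conditioning, its additivity, and the passage to powers
and limits follow~\cite{MP19b}; we include the short proofs.

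Section~\ref{se:prelim} fixes the notation and states the general
facts about the tropical cone that we quote.
Section~\ref{se:cond} contains the proof.

\section{Preliminaries}\label{se:prelim}

The definitions below come from \cite{MP18,MP19a}. Numbered references
to \cite{MP19a,MP19b} are to the arXiv versions.

\subsection{Probability spaces and their diagrams}

\subsubsection{Diagrams}
All spaces in a diagram have finite support. We write $x\in X$ if $x$
is a point of positive weight $p(x)$, and $|X|$ for the number of such
points. A \emph{reduction} is a measure-preserving map, taken up to
null sets.

An \emph{indexing category} $\G$ is a finite poset, viewed as a
category, in which any two objects have a minimal common ancestor. It
has an initial object $0$, and $\sizeG$ denotes the number of its
objects. A \emph{$\G$-diagram} $\cX=\{X_i;\chi_{ij}\}$ consists of
spaces $X_i$ for $i\in\G$ and commuting reductions
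$\chi_{ij}\colon X_i\to X_j$ for the arrows $i\to j$ of $\G$.
Reductions of diagrams are natural transformations. The tensor product
$\cX\otimes\cY$ is the independent product, taken at each object, and
$\cX^n$ is the $n$-th tensor power.

A \emph{realization} of $\cX$ is a family of random variables
$(\sX_i)_{i\in\G}$ such that $\sX_0$ has law $X_0$ and
$\sX_i=\chi_{0i}(\sX_0)$. A \emph{coupling} of $\cX$ and $\cY$ is a
pair of realizations $(\sX_i)$, $(\sY_i)$ on one probability space.

\subsubsection{Entropy distance}
Let $H$ denote Shannon entropy, and put
\[
  \rho(\mathsf A,\mathsf B):=H(\mathsf A|\mathsf B)+H(\mathsf B|\mathsf A)
  =2H(\mathsf A,\mathsf B)-H(\mathsf A)-H(\mathsf B).
\]
The \emph{intrinsic entropy distance} $\ikd(\cX,\cY)$ is the infimum
of $\sum_i\big(2H(Z_i)-H(X_i)-H(Y_i)\big)$ over all fans of reductions
$\cX\leftarrow\cZ\to\cY$. Equivalently,
\begin{equation}\label{eq:k}
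  \ikd(\cX,\cY)=\inf_{\text{couplings}}\;\sum_{i\in\G}\rho(\sX_i,\sY_i).
\end{equation}
Indeed, a realization of $\cZ$ gives a coupling with
$H(\sX_i,\sY_i)\le H(Z_i)$. Conversely, given a coupling, the laws of
the pairs $(\sX_i,\sY_i)$ form a diagram $\cZ$ for which equality
holds.

The \emph{asymptotic entropy distance} is
\[
  \aikd(\cX,\cY):=\lim_{n\to\infty}\tfrac1n\ikd(\cX^n,\cY^n)
  \le\ikd(\cX,\cY).
\]

\subsection{Conditioning}
Let $U=X_\iota$ be a space in $\cX$ and let $u\in U$. The diagram
$\cX|u$ has the same maps as $\cX$, and its $i$-th space is the law of
$\sX_i$ given $\sX_\iota=u$.

\subsection{Tropical diagrams}
Fix a non-decreasing function $\varphi\colon[1,\infty)\to(0,\infty)$
such that $8s\int_s^\infty\varphi(t)t^{-2}\,dt\le D\varphi(s)$ for
some constant $D$ and all $s\ge1$, for instance $\varphi(t)=t^{3/4}$.
Any such function satisfies $\varphi(t)/t\to0$. A sequence of diagrams
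$(\cX(n))_{n\ge0}$, with $\cX(0)$ trivial, is \emph{quasi-linear} if
for some $C$ and all $m,n\ge1$
\[
  \aikd\big(\cX(m+n),\cX(m)\otimes\cX(n)\big)\le C\varphi(m+n).
\]
The distance between two such sequences is%
\footnote{In \cite{MP19b} this limit is written with $\ikd$ in place
  of $\aikd$; we follow \cite{MP19a,MP20}. Our estimate is for the
  larger distance $\ikd$, so Proposition~\ref{p:lip} holds under
  either reading.}
\[
  \aikd\big([\cX],[\cY]\big):=
  \lim_{n\to\infty}\tfrac1n\aikd\big(\cX(n),\cY(n)\big).
\]
Identifying sequences at distance zero gives the space $\Prob[\G]$ of
\emph{tropical diagrams}. Addition is the termwise tensor product. For
$\lambda\ge0$, the multiple $\lambda[\cX]$ is represented by
$(\cX(\lfloor\lambda n\rfloor))_n$. A diagram $\cX$ defines the
tropical diagram $\lin{\cX}$ represented by $(\cX^n)_n$.

We quote the following facts about this space from~\cite{MP19a}, where
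the last one is Corollary~2.4. None of them involves conditioning.

\begin{theorem}\label{t:cone}
  Let $\G$ be an indexing category.
  \begin{enumerate}
  \item[(i)] With these operations and this distance, $\Prob[\G]$ is
    isometrically isomorphic to a closed convex cone in a Banach
    space. In particular, it is complete.
  \item[(ii)] The map $\cX\mapsto\lin{\cX}$ preserves $\aikd$ and
    turns tensor products into sums.
  \item[(iii)] A quasi-linear sequence with constant $C$ satisfies
    $\aikd\big(\cX(mn),\cX(n)^m\big)\le CD\,m\,\varphi(n)$ for all
    $m,n\ge1$.
  \end{enumerate}
\end{theorem}

Dividing (iii) by $mn$ and letting $m\to\infty$ gives
\begin{equation}\label{eq:approx}
  \aikd\Big([\cX],\tfrac1n\lin{\cX(n)}\Big)\le CD\,\frac{\varphi(n)}{n}
  \xrightarrow[n\to\infty]{}0.
\end{equation}

\section{Conditioning of Tropical Diagrams}\label{se:cond}

Throughout this section we fix an indexing category $\G$ and an object
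$\iota\in\G$. For $\G$-diagrams $\cX$ and $\cY$ we write $U:=X_\iota$
and $V:=Y_\iota$.

\subsection{Classical-tropical conditioning}
Following \cite{MP19b}, define
\[
  [\cX|U]:=\sum_{u\in U}p(u)\,\lin{\cX|u}\;\in\Prob[\G].
\]
By the definition of sums and multiples, $[\cX|U]$ is represented by
the sequence
\[
  \cX_U(n):=\bigotimes_{u\in U}(\cX|u)^{\lfloor np(u)\rfloor}.
\]

\subsection{Properties}
We have $(\cX\otimes\cY)|(u,v)=(\cX|u)\otimes(\cY|v)$. Averaging this
identity with weights $p(u)p(v)$ yields additivity, and therefore
homogeneity for $n\in\mathbb N$:
\begin{equation}\label{eq:add}
  [\cX\otimes\cY\,|\,U\otimes V]=[\cX|U]+[\cY|V],
  \qquad
  [\cX^n|U^n]=n\,[\cX|U].
\end{equation}

\subsection{Continuity and Lipschitz property}
The next two statements are Proposition~3.1 and Corollary~3.2
of~\cite{MP19b}, with $2\sizeG-2$ in place of $2\sizeG+1$.

\begin{proposition}\label{p:lip}
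  For any two $\G$-diagrams $\cX$ and $\cY$,
  \[
    \aikd\big([\cX|U],[\cY|V]\big)\le(2\sizeG-2)\,\ikd(\cX,\cY).
  \]
\end{proposition}

\begin{corollary}\label{c:lip}
  For any two $\G$-diagrams $\cX$ and $\cY$,
  \[
    \aikd\big([\cX|U],[\cY|V]\big)\le(2\sizeG-2)\,\aikd(\cX,\cY).
  \]
\end{corollary}

The corollary follows by applying the proposition to $\cX^n$ and
$\cY^n$, using \eqref{eq:add}, dividing by $n$ and letting
$n\to\infty$.

\begin{proof}[Proof of Proposition~\ref{p:lip}]
Fix a coupling $(\sX_i)$, $(\sY_i)$ of $\cX$ and $\cY$, and put
$\sU:=\sX_\iota$ and $\sV:=\sY_\iota$. All these variables are
functions of $\sZ:=(\sX_0,\sY_0)$. We apply such functions to words
letter by letter.

\smallskip\noindent\emph{The coupling.}
Let $z_1,z_2,\dots$ be independent samples of $\sZ$, and fix $n$. For
each $u\in U$, list in order of appearance the first
$\lfloor np(u)\rfloor$ samples with $\sU=u$; almost surely there are
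enough of them. Concatenate these lists, in a fixed order of the
points $u$, into a word $a$. From the same samples form a word $b$ in
the same way, using $\sV$ in place of $\sU$.

Condition on the whole sequence $(\sU(z_t))_{t\ge1}$. The samples
remain independent, and the times selected for $a$ become fixed. So the
letters of $a$ are independent, and those in the $u$-th list have the
law of $\sZ$ given $\sU=u$. This law of $a$ does not depend on the
conditioning sequence, so it is also the unconditional law. The same
reasoning applies to $b$. Hence $(\sX_i(a))_i$ and $(\sY_i(b))_i$ form
a coupling of $\cX_U(n)$ and $\cY_V(n)$.

\smallskip\noindent\emph{Matching the two words.}
Call $(\sU(z),\sV(z))$ the \emph{label} of a letter $z$. The words
$\sU(a)$ and $\sV(b)$ are non-random, so
\[
  L:=\big(\sV(a),\sU(b)\big)
\]
determines the label at every position of $a$ and of $b$. In
particular, it determines the numbers $M_{uv}$ and $N_{uv}$ of letters
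with label $(u,v)$ in $a$ and in $b$, respectively.

In each word, the letters with label $(u,v)$ form an initial segment
of the sequence of all samples with that label. Thus, for
$k\le\min(M_{uv},N_{uv})$, \emph{the $k$-th such letter of $a$ is the
$k$-th such letter of $b$}. Once $L$ is known, we can therefore copy
$\sX_i(a)$ from $\sX_i(b)$, except at a known set of at most
$\sum_{u,v}|M_{uv}-N_{uv}|$ positions.

Both $M_{uv}$ and $N_{uv}$ are binomial, with mean in
$[np(u,v)-1,\,np(u,v)]$ and standard deviation at most $\sqrt n/2$.
Hence $\mathbb E|M_{uv}-N_{uv}|\le\sqrt n+1$, and
\begin{equation}\label{eq:rest}
  H\big(\sX_i(a)\,\big|\,\sX_i(b),L\big)
  \le|U|\,|V|\,(\sqrt n+1)\log|X_i|=O(\sqrt n).
\end{equation}

\smallskip\noindent\emph{The entropy estimate.}
The letters of $a$ are independent, so
\[
  H(\sV(a))=\sum_{u\in U}\lfloor np(u)\rfloor\,H(\sV|\sU=u)
  \le nH(\sV|\sU).
\]
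Likewise $H(\sU(b))\le nH(\sU|\sV)$, and so $H(L)\le n\rho(\sU,\sV)$.
In the same way,
\[
  H\big(\sX_i(b)\,\big|\,\sY_i(b)\big)
  =\sum_{v\in V}\lfloor np(v)\rfloor\,H(\sX_i|\sY_i,\sV=v)
  \le nH(\sX_i|\sY_i).
\]
The chain rule and \eqref{eq:rest} now give
\begin{align*}
  H\big(\sX_i(a)\,\big|\,\sY_i(b)\big)
  &\le H\big(\sX_i(b)\,\big|\,\sY_i(b)\big)+H(L)
      +H\big(\sX_i(a)\,\big|\,\sX_i(b),L\big)\\
  &\le nH(\sX_i|\sY_i)+n\rho(\sU,\sV)+O(\sqrt n).
\end{align*}
Adding the same inequality with $\cX$ and $\cY$ exchanged, we obtain
\[
  \rho\big(\sX_i(a),\sY_i(b)\big)
  \le n\rho(\sX_i,\sY_i)+2n\rho(\sU,\sV)+O(\sqrt n).
\]
For $i=\iota$ the left-hand side vanishes, because both words are
non-random. Sum over $i\ne\iota$, use \eqref{eq:k}, divide by $n$ and
let $n\to\infty$:
\begin{align*}
  \aikd\big([\cX|U],[\cY|V]\big)
  &\le\limsup_{n\to\infty}\tfrac1n\ikd\big(\cX_U(n),\cY_V(n)\big)\\
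  &\le\sum_{i\ne\iota}\rho(\sX_i,\sY_i)
     +(2\sizeG-2)\,\rho(\sX_\iota,\sY_\iota)\\
  &\le(2\sizeG-2)\sum_{i\in\G}\rho(\sX_i,\sY_i).
\end{align*}
In the last step, either $2\sizeG-2\ge1$ or the sum over $i\ne\iota$
is empty. Taking the infimum over couplings completes the proof.
\end{proof}

\begin{remark}
  If no non-identity arrow starts at $\iota$, the constant cannot be
  lowered below $\sizeG-1$. Let all spaces of $\cX$ equal a space $E$
  of positive entropy, with identity maps, and obtain $\cY$ by
  replacing the space at $\iota$ with a point. Then
  $\ikd(\cX,\cY)\le H(E)$, while $[\cX|U]=0$ and $[\cY|V]=\lin{\cY}$.
  By \eqref{eq:k}, these two tropical diagrams are at distance
  $(\sizeG-1)H(E)$.
\end{remark}

\subsection{Tropical conditioning}
It remains to extend the operation to all of $\Prob[\G]$.

\begin{theorem}\label{t:main}
  Let $[\cX]\in\Prob[\G]$ be represented by $(\cX(n))_n$, and put
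  $U(n):=X_\iota(n)$. Then the limit
  \[
    [\cX|U]:=\lim_{n\to\infty}\tfrac1n[\cX(n)|U(n)]
  \]
  exists and depends only on $[\cX]$ and $\iota$. The resulting map
  $\Prob[\G]\to\Prob[\G]$ extends classical-tropical conditioning, is
  additive, commutes with non-negative scalars, and is
  $(2\sizeG-2)$-Lipschitz with respect to $\aikd$.
\end{theorem}

\begin{proof}
Put $c:=2\sizeG-2$. For any $\G$-diagrams $\cX,\cY$ and any
$m,n\ge1$, identity~\eqref{eq:add} and Corollary~\ref{c:lip} give
\begin{align*}
  \aikd\Big(\tfrac1m[\cX|U],\tfrac1n[\cY|V]\Big)
  &=\tfrac1{mn}\,\aikd\big([\cX^n|U^n],[\cY^m|V^m]\big)\\
  &\le\tfrac{c}{mn}\,\aikd(\cX^n,\cY^m)
   =c\,\aikd\Big(\tfrac1m\lin{\cX},\tfrac1n\lin{\cY}\Big).
\end{align*}
So $\frac1m\lin{\cX}\mapsto\frac1m[\cX|U]$ is a well-defined
$c$-Lipschitz map on a subset of $\Prob[\G]$, and this subset is dense
by~\eqref{eq:approx}. By completeness, the map has a unique
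$c$-Lipschitz extension to $\Prob[\G]$. Again by~\eqref{eq:approx},
the value of the extension at $[\cX]$ is the stated limit, for any
choice of representative.

Additivity follows by applying \eqref{eq:add} to each term of the
limit. An additive map commutes with non-negative rational scalars,
and a continuous one then commutes with all non-negative scalars.
\end{proof}

\end{document}
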